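# Total Mode Collapse and Its Threshold in GAN Training with Kernel Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

In a familiar failure of Generative Adversarial Networks (GANs), the generator shrinks to essentially one output, and that output keeps moving around the data. We prove that ordinary gradient descent-ascent produces this behavior, and we locate its onset. The generator is a set of free points, the discriminator uses a wide radial kernel, and the true distribution is arbitrary with bounded support. Above an explicit threshold, all generated points merge exponentially fast into one point that oscillates forever. This holds in every dimension and for any number of points, even if the discriminator starts at zero. When the discriminator learns fast enough, we determine the outcome from almost every initialization. Below a critical learning rate, the mean and covariance are learned. Just above it, the generator loses the two leading principal components of the data. The other variances are soft-thresholded until a second explicit value, where the collapse becomes total. On a ring of modes, the collapsed point circles the ring however small the learning rates are, provided the regularization is correspondingly small.

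## 1 Introduction

A GAN [11] trains a generator against a discriminator that tries to separate generated samples from true ones. The best-known picture of its failure comes from data on a ring of modes [17]. The generated distribution contracts to a small blob, and the blob travels from mode to mode without settling.

Becker, Pandit, Rangan and Fletcher [3] proposed a tractable setting for studying such failures, with freely moving generated points and a kernel discriminator. For narrow kernels they found stable equilibria with too much mass near a true point, and trajectories that escape to infinity. They also showed that several generated points cannot rest stably on a true point that they outweigh. They suggested wide or multi-scale kernels as a way to avoid their two failure modes.

These results leave the ring picture unexplained. Generated points repel each other through the discriminator, so it is unclear how they could merge at all.

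We show that they merge by moving. The mean of the generated points and the slope of the discriminator form an oscillator. Any lag between the two players' updates feeds energy into it. The discriminator remembers many revolutions, so it perceives the oscillation as variance, and it limits the oscillation by becoming concave. A concave discriminator pulls the generated points together. In the end, motion over time has replaced diversity among samples. Table 1 summarizes the outcome.

| Range of $\Gamma$ | Generated mean | Generated covariance |
|---|---|---|
| $\Gamma<0$ | matches the true mean | matches the true covariance |
| $0<\Gamma<\Gamma_c$ | runs along an ellipse | top two components lost, others reduced |
| $\Gamma>\Gamma_c$ | oscillates forever | tends to zero exponentially |

*Table 1: The three phases for a wide kernel and a fast discriminator. The parameter $\Gamma$ is defined in (4). The value $\Gamma_c$ is defined in (7) and is zero in dimensions one and two.*

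**Main Contributions**

1. *Total mode collapse:* Under an explicit condition, the diameter of the generated distribution tends to zero while its location oscillates (Theorem 1). The result is uniform in the number of points. It allows a second kernel component of arbitrarily small width.
2. *The exact threshold:* For a fast discriminator, we compute the limiting covariance from almost every initialization (Theorem 2). This gives a necessary and sufficient condition for total collapse, apart from boundary values (Corollary 1).
3. *Arbitrary learning rates:* For data on the line and isotropic data in the plane, the threshold is sharp with no separation of time scales (Theorem 3). This includes the ring of modes.
4. *Role of the update lag:* Simultaneous updates, alternating updates, prediction and discriminator momentum affect the threshold through a single number (Section 6).

**Prior work.** Simultaneous updates spiral outward in the Dirac-GAN of Mescheder et al. [16], who also observed that a discriminator peaked at the data can stabilize training. Becker et al. [4] computed the local stability limit of the kernel model at a single true point. With matched masses, their condition for the oscillating mode is $\gamma<0$ in our notation. That boundary is therefore known. Our subject is the global behavior on both sides of it. The effect of discretization and momentum on stability is studied in [10, 19, 23].

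The closest precedent for our mechanism is due to Yang [24, Section 7.3]. In a one-dimensional toy model whose generator has a single scale parameter, he shows that finite step errors can accumulate and cause collapse. Bailey and Piliouras [2] found a related drift to the boundary in matrix games. Durr et al. [8] observed a collapse transition numerically for particles coupled through the generator's tangent kernel. Our particles have no such coupling. Jelassi et al. [13] proved a finite-time collapse result for a particular two-mode model. Mourrat and Pillaud-Vivien [18] constructed a game with oscillating mean-field dynamics. To our knowledge, no earlier work proves total collapse for general data with a universal kernel, or identifies which components are lost.

Our proofs use averaging [20], Volterra's Lyapunov function for competing species [12], a potential of the type used for two-time-scale methods [15], and a rank-deficiency argument from low-rank optimization [6]. The feedback from oscillation to curvature resembles self-stabilization at the edge of stability [7].

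## 2 Wide Kernel Model

**True and generated distributions:** The true distribution $\mathbb P_r$ is any probability measure on $\mathbb R^d$ with bounded support. We place the origin at its mean. Its covariance $\Sigma$ has eigenvalues $s_1\ge\dots\ge s_d\ge0$. At step $k$, the generated distribution $\mathbb P_g^k$ is uniform on $N$ points $x_1^k,\dots,x_N^k$. We write $m^k$, $V^k$ and $D^k=\max_{i,j}|x_i^k-x_j^k|$ for its mean, covariance and diameter.

**Kernel discriminator:** The kernel is $K=K_1+K_2$, where

$$
K_1(x,x')=\phi\Big(\frac{|x-x'|^2}{2\sigma^2}\Big),\qquad K_2(x,x')=b_2\,e^{-|x-x'|^2/(2\sigma_2^2)},\quad b_2\ge0. \tag{1}
$$

Here $K_1$ is positive definite, $\phi$ is smooth on $[0,\infty)$, $\phi'(0)=-1$ and $\phi''(0)=1$. The main example is the RBF kernel, $\phi(t)=e^{-t}$. Every nonconstant smooth radial kernel has this form after its width and amplitude are rescaled. The optional narrow component $K_2$ appears only in Theorem 1.

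**Updates:** The discriminator and the generated points follow

$$
f^{k+1}=f^k+\eta_d\Big(\int K(\cdot,x)\,d(\mathbb P_r-\mathbb P_g^k)(x)-\lambda f^k\Big), \tag{2}
$$

$$
x_j^{k+1}=x_j^k+\eta\,\nabla\hat f^k(x_j^k),\qquad \hat f^k=\sum_{n\ge0}w_nf^{k+1-n}, \tag{3}
$$

with $\eta,\eta_d,\lambda>0$ and $f^k=f^0$ for $k<0$. The weights satisfy $\sum w_n=1$ and $\sum n^2|w_n|<\infty$. We call $\tau=\sum nw_n$ the *lag*.

The choice $w_1=1$ gives $\hat f^k=f^k$ and $\tau=1$. This is exactly the simultaneous iteration of [3], with $\eta=\eta_g/N$. Other choices are listed in Section 6.

**Wide kernels:** We split $f^k=f_1^k+f_2^k$, where $f_i^k$ follows (2) with kernel $K_i$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_1$ at unit width. We initialize with $f_1^0=\varphi(\cdot/\sigma)$ for some $\varphi\in\mathcal H$, and with $f_2^0=0$. Define

$$
\alpha=\frac{\eta}{\lambda\sigma^2},\qquad \gamma=\tau\alpha-1,\qquad \ell^2=\frac{\eta\eta_d}{\alpha^2},\qquad \Gamma=\gamma\ell^2,\qquad \kappa=\frac{2\eta b_2\sum_n|w_n|}{\eta_d\lambda^2\sigma_2^2}. \tag{4}
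$$

The number $\gamma$ compares lag with regularization. The length $\ell$ converts it into a variance $\Gamma$. The number $\kappa$ measures the strength of $K_2$.

Throughout, "$\sigma$ large" means that $\mathbb P_r$, $\phi$, $(w_n)$, $\eta$, $\eta_d$, $\alpha$, $\kappa$ and $\sigma_2$ are held fixed. Thus $\lambda$ scales as $\sigma^{-2}$, like the curvature of $K_1$. For each large $\sigma$, our conclusions hold over infinitely many steps.

**Oscillation covariance:** Put

$$
h=\frac{\sqrt{\eta\eta_d}}{\sigma},\qquad q^k=\sigma\sqrt{\eta/\eta_d}\;\nabla f_1^k(0),\qquad P^k=\tfrac12\big(m^k(m^k)^\top+q^k(q^k)^\top\big).
$$

In the setting of each theorem below, we have, uniformly in $k$,

$$
m^{k+n}=m^k\cos hn+q^k\sin hn+O(1/\sigma),\qquad 0\le n\le 2\pi/h. \tag{5}
$$

So the mean runs along an ellipse, possibly degenerate. Up to a small error, $P^k$ is its covariance over one revolution.

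## 3 Total Mode Collapse

We say that training *collapses totally* if $D^k\to0$ exponentially fast for every sufficiently large $\sigma$.

**Theorem 1.** *Suppose that*

$$
\theta:=\gamma-4\operatorname{tr}\Sigma/\ell^2-5\kappa>0.
$$

*For every $R>1$ there are $\sigma_0$ and $B$ with the following property. Let $\sigma\ge\sigma_0$, let $N$ be arbitrary, and let*

$$
\max_j|x_j^0|\le R,\qquad \|\varphi\|_{\mathcal H}\le R,\qquad |m^0|+|q^0|\ge 1/R .
$$

*Then for all $k\ge0$,*

$$
D^k\le B\,e^{-\theta\eta_d\lambda k/4},\qquad 1/B\le \operatorname{tr}P^k\le B .
$$

The first bound has no error term, so the points merge exactly. The second bound and (5) show that the merged point stays bounded and never converges. For a single kernel, the hypothesis reads $\Gamma>4\operatorname{tr}\Sigma$.

**Initialization:** With $f^0=0$, the theorem only requires the initial mean to differ from the true mean. For instance, $\mathbb P_r$ may be uniform on $N$ points and $\mathbb P_g^0$ may be a slightly shifted copy of it. Training then destroys an almost perfect generator. Adding generated points does not help, because $\sigma_0$ and $B$ do not depend on $N$.

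**Relation to the equilibrium analysis:** Corollary 1 of [3] excludes stable equilibria in which generated points pile up on true points. Theorem 1 is consistent with it, since the collapsed state here is never at rest. An analysis of equilibria alone cannot detect this failure.

**Multi-scale kernels:** The width $\sigma_2$ may be small enough to resolve every mode. With $\kappa$ fixed, $K_2$ reshapes the generated distribution on the same time scale as $K_1$, and collapse still occurs. This scaling makes $b_2$ of order $\sigma^{-4}$, so the theorem does not cover mixtures with equal weights.

## 4 The Threshold and the Loss of Principal Components

From now on $K_2=0$, and $N$ and the initialization are fixed. We say that $(P^k,V^k)$ *settles at* a set $\mathcal S$ if

$$
\lim_{\sigma\to\infty}\ \limsup_{k\to\infty}\ \operatorname{dist}\big((P^k,V^k),\mathcal S\big)=0 .
$$

A statement holds *generically* if it holds whenever $(x_1^0,\dots,x_N^0,\nabla\varphi(0),\nabla^2\varphi(0))$ lies outside a closed Lebesgue null set that does not depend on $\sigma$.

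Let $r=\min\{d,2\}$. For $\Gamma>0$, let $s_*>0$ be the unique solution of

$$
(r+2)s_*+\sum_{i>r}\min\{s_i,s_*\}=r\Gamma . \tag{6}
$$

Also set

$$
\Gamma_c=0\ \ \text{ for } d\le2,\qquad \Gamma_c=2s_3+\tfrac12\sum_{i\ge3}s_i\ \ \text{ for } d\ge3. \tag{7}
$$

Theorem 1 covers $\Gamma>4\operatorname{tr}\Sigma$. The next result treats the remaining range.

**Theorem 2.** *Suppose that $N\ge d+1$, $\operatorname{tr}\Sigma\le\ell^2/150$ and $\Gamma\le4\operatorname{tr}\Sigma$. The following hold generically.*

*(a) If $\Gamma<0$, then $(P^k,V^k)$ settles at $(0,\Sigma)$.*

*(b) If $\Gamma>0$, then $(P^k,V^k)$ settles at the set of pairs*

$$
P=\sum_{i\le r}(s_i+\Gamma-s_*)\,e_ie_i^\top,\qquad V=\sum_{i>r}(s_i-s_*)_+\,e_ie_i^\top, \tag{8}
$$

*where $(e_i)$ ranges over the orthonormal bases with $\Sigma e_i=s_ie_i$.*

*(c) If $\Gamma>\Gamma_c$, then training collapses totally.*

The assumption $\operatorname{tr}\Sigma\le\ell^2/150$ says that the discriminator is fast. It is equivalent to $\eta_d/\eta\ge150\operatorname{tr}\Sigma/(\lambda\sigma^2)^2$.

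**Corollary 1.** *Suppose that $N\ge d+1$, $0<\operatorname{tr}\Sigma\le\ell^2/150$ and $\Gamma\notin\{0,\Gamma_c\}$. Generically, training collapses totally if and only if $\Gamma>\Gamma_c$. For $d\le2$, this condition is*

$$
\tau\eta>\lambda\sigma^2 .
$$

**A discontinuous transition:** As $\Gamma\downarrow0$ we have $s_*\to0$, but the variances $s_1$ and $s_2$ are still absent from $V$. An arbitrarily small step past the stability boundary therefore costs the two most important directions of the data. By comparison, an optimal low-rank generator in the linear-quadratic Gaussian setting keeps the leading components [9]. The number two appears because an ellipse spans a plane.

**Why the discriminator does not object:** Samples pooled over one revolution have covariance close to $P+V$. By (8), this differs from $\Sigma$ by at most $\Gamma$ in operator norm. Near the threshold, the pooled samples have almost the right covariance even though no single iterate does.

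## 5 Arbitrary Learning Rates and the Ring Example

For isotropic data we need no fast discriminator, and the admissible initializations are explicit.

**Theorem 3.** *Let $\Sigma=sI$ with $s>0$, and let $\eta,\eta_d>0$ be arbitrary.*

*(a) If $\gamma<0$ and $V^0\succ0$, then $(P^k,V^k)$ settles at $(0,\Sigma)$.*

*(b) If $\gamma>0$, $d\le2$ and $P^0\succ0$, then $(P^k,V^k)$ settles at $\big((s+\tfrac{2\Gamma}{d+2})I,\,0\big)$. Training collapses totally, and for each $\gamma'<\gamma$ and all large $\sigma$,*

$$
\limsup_{k\to\infty}\tfrac1k\log D^k\le-\gamma'\eta_d\lambda .
$$

For $d=1$ this covers every true distribution of bounded support other than a point mass, and $P^0\succ0$ means $(m^0,q^0)\neq0$. For $d=2$, the condition $P^0\succ0$ means that $m^0$ and $\nabla\varphi(0)$ are linearly independent.

**The ring of modes:** Let $\mathbb P_r$ be uniform on eight equally spaced points of the unit circle, so that $\Sigma=I/2$. In case (b), the limit of $P^k$ makes $m^k$ and $q^k$ nearly orthogonal, with lengths close to $\sqrt{1+\Gamma}$. By (5), the collapsed point travels around a circle of that radius.

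For example, take simultaneous updates with $\eta=\eta_d=10^{-2}$ and $\lambda=\eta/(2\sigma^2)$. Then $\gamma=1$ and $\Gamma=2.5\times10^{-5}$. For large $\sigma$, the generator becomes a single point that passes the eight modes in order, forever.

## 6 Role of the Update Lag

The mechanism is clearest for $d=1$. Let $C$ be the rescaled curvature of the discriminator, and measure time in units of $1/(\eta_d\lambda)$ steps. Averaging over revolutions gives

$$
\dot P=(C+\gamma)P,\qquad \dot V=2CV,\qquad \dot C=\tfrac32(\Sigma-P-V)/\ell^2-C .
$$

These equations describe two species competing for one resource, the variance of the data. The spread $V$ needs $C\ge0$ to survive. The oscillation $P$ needs only $C\ge-\gamma$. The one that tolerates the lower value of $C$ eliminates the other.

The update rule enters through $\gamma=\tau\eta/(\lambda\sigma^2)-1$.

| Update rule | Weights | Lag $\tau$ |
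|---|---|---|
| Simultaneous | $w_1=1$ | $1$ |
| Alternating | $w_0=1$ | $0$ |
| Prediction of the discriminator [23] | $w_0=2,\ w_1=-1$ | $-1$ |
| Alternating, with discriminator momentum $\beta\in(-1,1)$ and decoupled weight decay | $w_n=(1-\beta)\beta^n$ | $\beta/(1-\beta)$ |

In the ring example, alternating updates give $\gamma=-1$, and the covariance is learned. Adding momentum $\beta=1/2$ restores $\gamma=1$ and the collapse.

A faster discriminator does not cure this failure. The value of $\gamma$ does not depend on $\eta_d$, while $\Gamma$ is proportional to $\eta_d$. Once $\gamma>0$, increasing $\eta_d$ moves training from partial toward total collapse.

The theorems also apply within the isolated regions of [3]. Suppose a region holds a cluster of data that is small compared with $\sigma$, and its true and generated masses both equal $p_i$. The dynamics in that region are (2)–(3) with $\eta$ replaced by $p_i\eta$. Heavier clusters therefore cross the boundary $\gamma=0$ first.

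## 7 Conclusion

With a wide kernel discriminator, update lag can convert the diversity of a generator into motion. We have proved that this ends in the exact merging of all generated points, and we have found the threshold and the intermediate phase.

The results concern free generated points and full-batch gradients, and we have not estimated how large $\sigma$ must be. For a slow discriminator and general data, we prove only the sufficient condition of Theorem 1. The boundary values $\Gamma\in\{0,\Gamma_c\}$, the case $\lambda=0$, and kernels whose largest width is comparable to the data remain open.

# Appendix

## A Review of Standard Results

For matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Frobenius inner product and norm, and $\|\cdot\|$ is the operator norm. The extreme eigenvalues of a symmetric matrix are $\rho_{\min}$ and $\rho_{\max}$.

A compact set is *asymptotically stable* if solutions that start close enough to it remain in any prescribed neighborhood and approach it. It then attracts compact subsets of its basin uniformly. We use the following facts.

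**(R1)** [21, Section 4.3] The feature map $a(y)=\phi(|\cdot-y|^2/2)$ is smooth as a map into $\mathcal H$, and $F(y)=\langle F,a(y)\rangle_{\mathcal H}$. Hence each derivative of $F\in\mathcal H$ is bounded on the unit ball by a constant times $\|F\|_{\mathcal H}$.

**(R2)** (LaSalle [22]) Let $\Psi$ be $C^1$ on a forward invariant domain, with compact sublevel sets and $\dot\Psi\le0$. Then every solution approaches the largest invariant subset of $\{\dot\Psi=0\}$.

**(R3)** [1] Let $W$ be real analytic and let $z(t)$ be a bounded $C^1$ curve. Suppose that for large $t$ we have $\dot W\le-c|\nabla W||\dot z|$ with $c>0$, and that $\dot W=0$ implies $\dot z=0$. Then $z(t)$ converges.

**(R4)** [14] Let a $C^1$ self-map of a Euclidean space have an invertible derivative everywhere. The points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set. The fixed points need not be isolated.

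**(R5)** [5] A real polynomial has finitely many critical values.

## B The Averaged System

Set $\epsilon=\ell/\sigma$ and $\delta=\eta_d\lambda$. By (4),

$$
h=\alpha\epsilon,\qquad \delta=\alpha\epsilon^2,\qquad h^2=\alpha\delta .
$$

Define

$$
F^k(y)=\frac{\alpha}{\eta_d}f_1^k(\sigma y),\qquad g^k(x)=\frac{\eta}{\delta\ell^2}\hat f_2^k(\ell x).
$$

From here on we measure lengths in units of $\ell$ and keep the same symbols for the rescaled quantities. In particular $\Gamma$ becomes $\gamma$, and $q^k=\nabla F^k(0)$. We write $\bar s=\operatorname{tr}\Sigma$. The iteration becomes

$$
F^{k+1}=(1-\delta)F^k+\alpha\int a(\epsilon x)\,d(\mathbb P_r-\mathbb P_g^k)(x), \tag{9}
$$

$$
x_j^{k+1}=x_j^k+h\nabla\hat F^k(\epsilon x_j^k)+\delta\nabla g^k(x_j^k). \tag{10}
$$

For $\delta<1$, the function $\lambda f_2^k$ is a convex combination of zero and the functions $\int K_2(\cdot,x)\,d(\mathbb P_r-\mathbb P_g^i)$, $i<k$, and the newest has weight $\delta$. The Hessian of $K_2$ has norm at most $b_2/\sigma_2^2$. Therefore, uniformly in space,

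$$
\|\nabla^2g^k\|\le\kappa,\qquad \nabla g^k=O(1),\qquad \nabla g^{k+1}-\nabla g^k=O(\delta). \tag{11}
$$

The slow variables are $z^k=(A^k,V^k,C^k)$, where

$$
u^k=e^{ihk}(m^k+iq^k),\qquad A^k=\tfrac1{\sqrt2}\,[\operatorname{Re}u^k,\ \operatorname{Im}u^k]\in\mathbb R^{d\times2},\qquad C^k=\nabla^2F^k(0).
$$

Then $P^k=A^k(A^k)^\top$, and $z^0$ does not depend on $\sigma$. On symmetric matrices, define the self-adjoint positive definite operator

$$
\mathcal LX=X+\tfrac12(\operatorname{tr}X)I .
$$

With $P=AA^\top$, the *averaged system* $\dot z=G(z)$ is

$$
\dot A=\tfrac12(C+\gamma I)A,\qquad \dot V=CV+VC,\qquad \dot C=\mathcal L(\Sigma-P-V)-C. \tag{12}
$$

Its state space $\mathcal Z=\{(A,V,C):V\succeq0\}$ is forward invariant, since $V(t)$ is congruent to $V(0)$.

**Lemma 1.** *Fix $B$, and suppose that $|z^k|\le B$ and $D^k\le B$ for $0\le k\le k_1$. If $\epsilon$ is small enough, there are $\tilde z^k=z^k+O(\epsilon)$, $0\le k\le k_1+1$, such that for $k\le k_1$,*

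$$
\tilde z^{k+1}=\tilde z^k+\delta\big(G(z^k)+(r_A^k,r_V^k,0)\big)+O(\epsilon^3), \tag{13}
$$

$$
D^{k+1}\le D^k\exp\big(\delta(\rho_{\max}(C^k)+\kappa)+O(\epsilon^3)\big), \tag{14}
$$

*where $|r_A^k|\le\kappa|A^k|$ and $|\operatorname{tr}r_V^k|\le2\kappa\operatorname{tr}V^k$. Moreover, $z^{k+1}-z^k=O(\epsilon^2)$. The constants and the required smallness of $\epsilon$ depend on $B$, the fixed parameters and a bound on $\|\varphi\|_{\mathcal H}$. They do not depend on $k_1$ or $N$.*

*Proof.* For $k\le k_1$, the true and generated points lie in a fixed bounded set.

*Step 1: the discriminator is bounded.* Differentiating the kernel at the origin gives

$$
\nabla[a(y)](0)=y+O(|y|^3),\qquad \nabla^2[a(y)](0)=-I+\mathcal L(yy^\top)+O(|y|^4). \tag{15}
$$

In particular, the vectors $\partial_la(0)$, $l=1,\dots,d$, are orthonormal in $\mathcal H$. The coordinates of $F^k$ along them are the entries of $q^k$. Let $\Pi$ be the projection onto their orthogonal complement.

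The measure in (9) has total mass zero, and

$$
a(\epsilon x)=a(0)+\epsilon\sum_lx_l\,\partial_la(0)+O(\epsilon^2)\quad\text{in }\mathcal H .
$$

Hence $\Pi F^{k+1}=(1-\delta)\Pi F^k+O(\epsilon^2)$, which gives $\Pi F^k=O(1)$. Since $q^k$ is bounded by hypothesis, we obtain in $\mathcal H$, for $k\le k_1$,

$$
F^k=O(1),\qquad F^{k+1}-F^k=O(\epsilon),\qquad \hat F^k-F^k=O(\epsilon).
$$

*Step 2: Taylor expansion.* By (9), (10), (15) and (R1),

$$
q^{k+1}=q^k-hm^k-\delta q^k+O(\epsilon^3), \tag{16}
$$

$$
C^{k+1}=C^k+\delta\big(\mathcal L(\Sigma-V^k-m^k(m^k)^\top)-C^k\big)+O(\epsilon^4), \tag{17}
$$

$$
x_j^{k+1}=x_j^k+h\hat q^k+\delta C^kx_j^k+\delta\nabla g^k(x_j^k)+O(\epsilon^3), \tag{18}
$$

where $\hat q^k=\sum_nw_nq^{k+1-n}$.

On the convex hull of the generated points, the map in (10) has derivative $I+\delta C^k+\delta\nabla^2g^k+O(\epsilon^3)$. This proves (14).

Subtracting the mean from (18) shows that each $x_j^k-m^k$ moves by $O(\epsilon^2)$ per step. It also gives

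$$
V^{k+1}=V^k+\delta(C^kV^k+V^kC^k+r_V^k)+O(\epsilon^3). \tag{19}
$$

Here $r_V^k$ is the sum of $\frac1N\sum_j(\nabla g^k(x_j^k)-\nabla g^k(m^k))(x_j^k-m^k)^\top$ and its transpose. The bound on its trace follows from (11).

*Step 3: the lag.* By (18), $m^{k+1}-m^k=O(\epsilon)$. So (16) gives, for $0\le n\le k+1$,

$$
q^{k+1-n}-q^k=(n-1)hm^k+O\big((n+1)^2\epsilon^2\big).
$$

For $n>k+1$, both $q^{k+1-n}-q^k$ and $(n-1)hm^k$ are $O(n\epsilon)$. Put $\omega_k=\sum_{n>k+1}n|w_n|$, so that $\sum_k\omega_k<\infty$. Then

$$
\hat q^k=q^k+(\tau-1)hm^k+O(\epsilon^2+\epsilon\omega_k).
$$

Next write $\frac1N\sum_j\nabla g^k(x_j^k)=\psi^k+\varrho^k$, where $\psi^k=\frac1N\sum_j\nabla g^k(x_j^k-m^k)$. By (11) and Step 2, $\psi^k$ is bounded with increments $O(\epsilon^2)$, and $|\varrho^k|\le\kappa|m^k|\le\kappa|u^k|$. With $E^k=C^k+(\tau-1)\alpha I$, the mean of (18) is

$$
m^{k+1}=m^k+hq^k+\delta(E^km^k+\psi^k+\varrho^k)+O(\epsilon^3+\epsilon^2\omega_k).
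$$

Combine this with (16), and use $e^{ih}(1-ih)=1+\alpha\delta/2+O(\epsilon^3)$. Since $E^k+(\alpha-1)I=C^k+\gamma I$, we get

$$
\begin{aligned}
u^{k+1}={}&u^k+\tfrac\delta2(C^k+\gamma I)u^k+\delta e^{ihk}\varrho^k\\
&+\tfrac\delta2e^{2ihk}(E^k+I)\overline{u^k}+\delta e^{ihk}\psi^k+O(\epsilon^3+\epsilon^2\omega_k).
\end{aligned} \tag{20}
$$

The term $e^{ihk}\varrho^k$ defines $r_A^k$. In (17) we substitute

$$
m^k(m^k)^\top=P^k+\tfrac12\operatorname{Re}\big(e^{-2ihk}u^k(u^k)^\top\big).
$$

*Step 4: removing the oscillating terms.* Equations (17), (19) and (20) give $z^{k+1}-z^k=O(\epsilon^2)$. They also show that $z^k$ satisfies (13) up to terms of two kinds.

The first kind is $O(\epsilon^2\omega_k)$. Its partial sums are $O(\epsilon^2)$.

The second kind consists of real and imaginary parts of $\delta e^{inhk}T^k$, where $n\in\{1,\pm2\}$ and $T^k$ is bounded with increments $O(\epsilon^2)$. For such a term put $T^{-1}=T^0$ and

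$$
\chi^k=\frac{\delta e^{inhk}T^{k-1}}{e^{inh}-1}=O(\epsilon).
$$

Then $\chi^{k+1}-\chi^k=\delta e^{inhk}T^k+O(\epsilon^3)$. Subtracting these corrections and the partial sums from $z^k$ gives $\tilde z^k$. ∎

When the hypothesis of Lemma 1 holds for all $k$, the vector $u^k$ changes by $O(\epsilon)$ over $2\pi/h$ steps. This proves (5).

We will use two elementary inequalities. If $M\succeq0$ and $n=\operatorname{tr}M$, then

$$
\tfrac12(\bar s-3n)I\preceq\mathcal L(\Sigma-M)\preceq\tfrac12(3\bar s-n)I. \tag{21}
$$

If $b>0$ and $0\le y\le v$, then

$$
(b-\tfrac n2)v+\tfrac12(n-4b)(v-n)\le4b^2-\min\{b,1\}\big(y+\tfrac14(n-4b)^2\big). \tag{22}
$$

The second holds because its left side equals $4b^2-bv-\frac14(n-4b)^2-\frac14n^2$.

## C Proof of Theorem 1

Assume that

$$
|z^k|\le B,\qquad D^k\le B,\qquad |A^k|^2\ge1/B \tag{23}
$$

for all $k\le k_1$. For $\epsilon$ small depending on $B$, we derive bounds of the same type for all $k\le k_1+1$, with constants that do not depend on $B$, $k_1$ or $N$. Choosing $B$ larger than those constants then proves (23) for all $k$ by induction.

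Define

$$
M^0=0,\qquad M^{k+1}=(1-\delta)M^k+\delta(P^k+V^k),\qquad n_k=\operatorname{tr}M^k,
$$

so that $M^k\succeq0$. By (13), each step multiplies $\tilde C^k-\mathcal L(\Sigma-M^k)$ by $1-\delta$, up to an error $O(\epsilon^3)$. Put $c_0=\|C^0-\mathcal L\Sigma\|$ and $\nu_k=c_0(1-\delta)^k$, so that $\sum_k\delta\nu_k\le c_0$. Then

$$
\|C^k-\mathcal L(\Sigma-M^k)\|\le\nu_k+O(\epsilon). \tag{24}
$$

Let $p_k=|\tilde A^k|^2=\operatorname{tr}P^k+O(\epsilon)$. By (13),

$$
p_{k+1}-p_k=\delta\big(\langle C^k+\gamma I,P^k\rangle+2\langle r_A^k,A^k\rangle\big)+O(\epsilon^3). \tag{25}
$$

**Upper bound.** Take $b=1+\gamma+2\kappa+\frac32\bar s+c_0$. By (21) and (24),

$$
\rho_{\max}(C^k)+\gamma+2\kappa\le b-n_k/2 .
$$

So one step increases $p_k+\frac12\operatorname{tr}\tilde V^k$ by at most $\delta(b-n_k/2)\operatorname{tr}(P^k+V^k)+O(\epsilon^3)$. Set

$$
Y_k=p_k+\tfrac12\operatorname{tr}\tilde V^k+\tfrac14(n_k-4b)^2 .
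$$

Apply (22) with $v=\operatorname{tr}(P^k+V^k)$ and $y=\operatorname{tr}P^k+\frac12\operatorname{tr}V^k$. It gives

$$
Y_{k+1}\le(1-\delta)Y_k+4b^2\delta+O(\epsilon^3).
$$

Hence $Y_k\le Y_0+4b^2+1$. Together with (24), this bounds $|z^k|$, $p_k$ and $n_k$ by a constant $B_1$ independent of $B$.

**Contraction.** By (23) and (25),

$$
\log p_{k+1}-\log p_k\ge\delta\big(\gamma-2\kappa+\rho_{\min}(C^k)\big)-O(\epsilon^3). \tag{26}
$$

The key point is that $n_k$ cancels from the following consequence of (21) and (24):

$$
3\rho_{\max}(C^k)-\rho_{\min}(C^k)\le4\bar s+4\nu_k+O(\epsilon).
$$

Combining it with (14) and (26) gives

$$
\frac{(D^{k+1})^3}{p_{k+1}}\le\frac{(D^k)^3}{p_k}\exp\big(\delta(-\theta+4\nu_k+O(\epsilon))\big).
$$

For small $\epsilon$, the $O(\epsilon)$ term is at most $\theta/4$ and $p_0\ge|A^0|^2/2$. Therefore

$$
D^k\le B_2\,p_k^{1/3}e^{-\theta\delta k/4}\le B_2B_1^{1/3}e^{-\theta\delta k/4}, \tag{27}
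$$

with $B_2$ independent of $B$.

**Lower bound.** By (27), $\operatorname{tr}V^k\le(D^k)^2\le B_2^2p_k^{2/3}$. Let $L_k=\log p_k-\frac32n_k$. From (21), (24) and (26),

$$
L_{k+1}-L_k\ge\delta\Big(\theta-\tfrac32\big(p_k+B_2^2p_k^{2/3}\big)-\nu_k-O(\epsilon)\Big).
$$

Choose $p_*>0$ with $\frac32(p_*+B_2^2p_*^{2/3})=\theta/2$. For small $\epsilon$ there are two cases.

- If $p_k\le p_*$, then $L_{k+1}\ge L_k-\delta\nu_k$.
- If $p_k>p_*$, then $L_{k+1}\ge L_k-1\ge\log p_*-\frac32B_1-1$.

It follows that

$$
\log p_k\ge L_k\ge\min\{\log p_0,\ \log p_*-\tfrac32B_1-1\}-c_0 .
$$

This bounds $|A^k|^2=p_k+O(\epsilon)$ from below independently of $B$, and closes the induction.

All constants depend on the initialization only through $R$. Since $\delta=\eta_d\lambda$, the theorem follows from (23) and (27) after returning to the original units. ∎

## D From the Averaged System to the Iteration

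In the remaining sections $\kappa=0$, and $N$ and $z^0$ are fixed. We write $y=\operatorname{tr}P+\frac12\operatorname{tr}V$.

**Lemma 2.** *Solutions of (12) in $\mathcal Z$ exist for all $t\ge0$. If $\gamma_++\frac32\bar s<b\le1$, then every solution is bounded and $\limsup_{t\to\infty}y\le4b$.*

*Proof.* Let $\dot M=P+V-M$ with $M(0)=0$, and let $n=\operatorname{tr}M$. Then $M\succeq0$ and

$$
C=\mathcal L(\Sigma-M)+e^{-t}\big(C(0)-\mathcal L\Sigma\big).
$$

By (21), $\rho_{\max}(C)$ is bounded above. So $A$, $V$, $M$ and $C$ grow at most exponentially, and the solution is global.

Under the assumption on $b$, for large $t$ we have

$$
\dot y=\langle C+\gamma I,P\rangle+\langle C,V\rangle\le(b-n/2)\operatorname{tr}(P+V).
$$

By (22), the function $Y=y+\frac14(n-4b)^2$ then satisfies $\dot Y\le4b^2-bY$. This gives both claims. ∎

**Lemma 3.** *Let $\mathcal M\subset\mathcal Z$ be compact and asymptotically stable for (12), with $z^0$ in its basin. Then $z^k$ and $D^k$ are bounded uniformly in $k$ and in small $\epsilon$, and*

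$$
\lim_{\epsilon\to0}\ \limsup_{k\to\infty}\ \operatorname{dist}(z^k,\mathcal M)=0 .
$$

*If also $\rho_{\max}(C)<-c$ on $\mathcal M$, then $\limsup_k\frac1k\log D^k\le-c\delta$ for all small $\epsilon$.*

*Proof.* Fix $\zeta>0$. Choose $\zeta'\in(0,\zeta)$ so that the closed $\zeta'$-neighborhood $U$ of $\mathcal M$ in $\mathcal Z$ lies in the basin, and solutions from $U$ stay within $\zeta$ of $\mathcal M$. Choose $T>0$ so that solutions from $U\cup\{z^0\}$ are within $\zeta'/2$ of $\mathcal M$ for all $t\ge T$.

Let $B_0-1$ bound the norms of these solutions. Since $(D^k)^2\le4N\operatorname{tr}V^k$, the bound $|z^k|\le B_0$ implies the hypothesis of Lemma 1 for a fixed $B$.

Divide time into blocks of $\lceil T/\delta\rceil$ steps. Suppose a block starts at step $k_0$ with $z^{k_0}\in U\cup\{z^0\}$, and that $|z^k|\le B_0$ for all $k\le k_0$. While this bound holds, (13) is an Euler scheme for (12) with step $\delta$ and local error $O(\epsilon\delta)$. By Grönwall's inequality, the next iterate in the block lies within $O(\epsilon)$ of the solution started at $z^{k_0}$.

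For small $\epsilon$, this error is less than $\min\{1,\zeta'/2\}$. So the bound $B_0$ persists through the block, and the block ends in $U$. By induction, $\operatorname{dist}(z^k,\mathcal M)\le2\zeta$ after the first block.

The last claim follows from (14) by taking $\zeta$ small. ∎

## E Proof of Theorem 2

Write $V=SS^\top$, where $S\in\mathbb R^{d\times N}$ and $S\mathbf 1=0$. Every $V\succeq0$ has this form, because $N\ge d+1$. Replacing the equation for $V$ by $\dot S=CS$ lifts (12) to the Euclidean space of triples $Z=(A,S,C)$.

We take the columns of $S(0)$ to be $(x_j^0-m^0)/\sqrt N$. Then $Z(0)$ is an invertible linear function of the data in the definition of genericity.

Let $\langle X,X'\rangle_{\mathcal L}=\langle X,\mathcal LX'\rangle$, and define

$$
R=\Sigma-P-V,\qquad Q=R-\mathcal L^{-1}C=\mathcal L^{-1}\dot C,
$$

$$
J(A,S)=\tfrac12\|R\|_{\mathcal L}^2-\gamma|A|^2,\qquad W=J+\tfrac12\|Q\|_{\mathcal L}^2 .
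$$

Differentiation gives

$$
\nabla_AJ=-4\dot A-2(\mathcal LQ)A,\qquad \nabla_SJ=-2\dot S-2(\mathcal LQ)S. \tag{28}
$$

So the equilibria are exactly the critical points of $J$, paired with $C=\mathcal LR$.

**Step 1: every solution converges.** Put $\mathcal E=4|\dot A|^2+2|\dot S|^2$. From (28) and $\dot Q=\dot R-Q$,

$$
\dot W=2\langle Q,\dot R\rangle_{\mathcal L}-\|Q\|_{\mathcal L}^2-\mathcal E .
$$

The nuclear norm satisfies $\|X\|_{\mathcal L}^2\le\frac32\|X\|_1^2$. Also,

$$
\|\dot R\|_1^2\le\big(2|A||\dot A|+2|S||\dot S|\big)^2\le\big(|A|^2+2|S|^2\big)\mathcal E\le4y\,\mathcal E .
$$

Thus $\|\dot R\|_{\mathcal L}^2\le6y\,\mathcal E$. Since $\sqrt{0.9}<0.95$, we obtain

$$
\dot W\le-\tfrac1{20}\big(\|Q\|_{\mathcal L}^2+\mathcal E\big)\qquad\text{whenever } y<0.15. \tag{29}
$$

The hypotheses give $\gamma_++\frac32\bar s\le5.5/150<1/27$. By Lemma 2, every solution is bounded and $\limsup y\le4/27<0.15$.

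So for large $t$, (29) gives $\dot W\le-c|\dot Z|^2$ with $c>0$. By (28), $|\nabla W|=O(|\dot Z|)$ on bounded sets. By (R3) the solution converges, and its limit is an equilibrium.

**Step 2: strict saddles are avoided.** Fix an equilibrium. For a variation $(A',S')$, let $R'$ be the resulting first variation of $R$. For $\mu\ge0$, consider the quadratic form

$$
H_\mu=\mu\big(4|A'|^2+2|S'|^2\big)-2\langle(C+\gamma I)A',A'\rangle-2\langle CS',S'\rangle+\frac{\|R'\|_{\mathcal L}^2}{1+\mu}.
$$

Then $H_0$ is the Hessian of $J$, and $H_\mu$ is positive definite for large $\mu$. If $H_0$ has a negative direction, then $H_\mu$ has a nonzero kernel vector $(A',S')$ for some $\mu>0$. With $C'=\mathcal LR'/(1+\mu)$, the kernel equations read

$$
\mu A'=\tfrac12(C+\gamma I)A'+\tfrac12C'A,\qquad \mu S'=CS'+C'S,\qquad \mu C'=\mathcal LR'-C'.
$$

So $\mu$ is a positive eigenvalue of the linearized system. Applying (R4) to the time-one map shows that almost every solution converges to an equilibrium with $H_0\succeq0$.

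**Step 3: the equilibria with $H_0\succeq0$.** At an equilibrium, $CP=-\gamma P$ and $CV=0$. Since $\gamma\ne0$, we get $PV=0$, and the matrices $C,P,V$ commute. Moreover,

$$
R=\mathcal L^{-1}C=C+\vartheta I,\qquad \vartheta=-\frac{\operatorname{tr}C}{d+2}.
$$

Hence $\Sigma,P,V,C$ have a common orthonormal eigenbasis $(e_i)$. Their eigenvalues, not yet ordered, satisfy

$$
s_i=P_i+V_i+C_i+\vartheta. \tag{30}
$$

Let $\mathcal I=\{i:P_i>0\}$, so that $|\mathcal I|\le r$. For $i\in\mathcal I$ we have $C_i=-\gamma$ and $V_i=0$.

We first show that $C\preceq0$. If $C_i>0$, then $V_i=0$, so $\operatorname{rank}S\le d-1\le N-2$. Choose a unit vector $v\perp\mathbf 1$ with $Sv=0$. The variation $A'=0$, $S'=e_iv^\top$ has $R'=0$ and $H_0=-2C_i<0$, a contradiction.

*Case $\gamma<0$.* Since $C\preceq0$, the set $\mathcal I$ is empty and $P=0$. Then

$$
\|R\|_{\mathcal L}^2=\langle C,\Sigma-V\rangle=\langle C,\Sigma\rangle\le0 .
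$$

So $V=\Sigma$ and $C=0$.

*Case $\gamma>0$.* We claim that $|\mathcal I|=r$. Otherwise $Av=0$ for some unit vector $v\in\mathbb R^2$. The variations $A'=e_iv^\top$, $S'=0$ then give $C_i\le-\gamma$ for every $i$. Hence $V=0$, and $\min_iC_i$ is attained at some $j\notin\mathcal I$. By (30),

$$
s_j=C_j+\vartheta\le\frac{2C_j}{d+2}<0,
$$

which is impossible.

Next we claim that $s_i\ge s_j$ whenever $i\in\mathcal I$ and $j\notin\mathcal I$. Suppose instead that $\Delta=s_j-s_i>0$. In the plane spanned by $e_i$ and $e_j$, rotate $A$ by the angle $t$ and $S$ by the angle $\beta t$, where $\beta=P_i/(P_i+\Delta)$.

Rotations preserve the traces and norms of $P$ and $V$. The only part of $J$ that changes is therefore $\langle P,V\rangle-\langle\Sigma,P+V\rangle$. Its change is

$$
-\Delta P_i\sin^2t+\Delta V_j\sin^2(\beta t)+P_iV_j\sin^2(t-\beta t)=\frac{\Delta P_i}{P_i+\Delta}\,(V_j-P_i-\Delta)\,t^2+O(t^4).
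$$

If $V_j=0$, the coefficient of $t^2$ is negative. If $V_j>0$, then $C_j=0$, and (30) gives $V_j-P_i-\Delta=-\gamma<0$. Either way this contradicts $H_0\succeq0$.

We may now order the basis so that $s_1\ge\dots\ge s_d$ and $\mathcal I=\{1,\dots,r\}$. For $j>r$ we have $V_j\ge0\ge C_j$ and $V_jC_j=0$. So (30) yields

$$
P_i=s_i+\gamma-\vartheta\quad(i\le r),\qquad V_j=(s_j-\vartheta)_+,\quad C_j=-(\vartheta-s_j)_+\quad(j>r). \tag{31}
$$

The identity $(d+2)\vartheta=-\operatorname{tr}C$ becomes (6). Hence $\vartheta=s_*$, and $(P,V)$ has the form (8).

**Step 4: stability.** For a given $\gamma$, all the points found in Step 3 have the same value $J_*$ of $J$. The function $J$ is coercive, so it has a global minimizer, and that minimizer is among them. Thus $J_*=\min J=\min W$.

Since $W$ depends on $S$ only through $V$, it defines a function on $\mathcal Z$ with compact sublevel sets. Let $\mathcal M=\{W=J_*\}\subset\mathcal Z$. This set consists of the equilibria of Step 3. Lemma 2, applied to these constant solutions, gives $y\le4/27$ on $\mathcal M$.

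The sets $\{W\le J_*+\zeta\}$ are neighborhoods of $\mathcal M$ that shrink to it as $\zeta\downarrow0$. For small $\zeta$ they lie in $\{y<0.15\}$, so they are forward invariant by (29). By (R5), for small $\zeta$ they contain no equilibrium outside $\mathcal M$. Step 1 now shows that $\mathcal M$ is asymptotically stable.

Its basin is therefore open. By Step 2, the lifted basin has full measure. Lemma 3 gives (a) and (b).

For (c), note that $C=-\gamma I$ on $\mathcal M$ when $d\le2$. When $d\ge3$, the left side of (6) is strictly increasing and equals $2\Gamma_c$ at $s_*=s_3$. Hence

$$
\operatorname{sign}(s_*-s_3)=\operatorname{sign}(\Gamma-\Gamma_c). \tag{32}
$$

By (31), $\Gamma>\Gamma_c$ implies $C\prec0$ on $\mathcal M$. The last part of Lemma 3 gives total collapse. ∎

## F Proof of Corollary 1

Note that $0\le\Gamma_c\le\operatorname{tr}\Sigma$. If $\Gamma>4\operatorname{tr}\Sigma$, Theorem 1 gives total collapse whenever $(m^0,q^0)\ne0$. If $\Gamma_c<\Gamma\le4\operatorname{tr}\Sigma$, Theorem 2(c) gives it generically.

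If $\Gamma<0$, then $V^k$ generically settles at $\Sigma\ne0$. If $0<\Gamma<\Gamma_c$, then $s_*<s_3$ by (32), so every $V$ in (8) has trace at least $s_3-s_*>0$. In both cases $\liminf_k\operatorname{tr}V^k>0$ for all large $\sigma$, which excludes total collapse. ∎

## G Proof of Theorem 3

**Case $\gamma<0$.** On the invariant set $\{V\succ0\}$, define

$$
\Psi=\tfrac12\langle C,\mathcal L^{-1}C\rangle+\operatorname{tr}P+\tfrac12\operatorname{tr}V-\tfrac s2\log\det V .
$$

Along (12) we have $\frac{d}{dt}\log\det V=2\operatorname{tr}C$. Therefore

$$
\begin{aligned}
\dot\Psi&=\langle C,sI-P-V\rangle-\langle C,\mathcal L^{-1}C\rangle+\langle C+\gamma I,P\rangle+\langle C,V\rangle-s\operatorname{tr}C\\
&=\gamma\operatorname{tr}P-\langle C,\mathcal L^{-1}C\rangle\le0 .
\end{aligned}
$$

On an invariant subset of $\{\dot\Psi=0\}$ we have $P=0$ and $C=0$. Then $\dot C=0$ forces $V=sI$.

**Case $\gamma>0$.** Put $p=s+2\gamma/(d+2)$ and $H=C+\gamma I$. Since $\mathcal L((p-s)I)=\gamma I$,

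$$
\dot H=\mathcal L(pI-P-V)-H,\qquad \dot P=\tfrac12(HP+PH).
$$

On the invariant set $\{P\succ0\}$, define

$$
\Psi=\tfrac12\langle H,\mathcal L^{-1}H\rangle+\operatorname{tr}P-p\log\det P+\tfrac12\operatorname{tr}V .
$$

Then

$$
\begin{aligned}
\dot\Psi&=\langle H,pI-P-V\rangle-\langle H,\mathcal L^{-1}H\rangle+\langle H,P\rangle-p\operatorname{tr}H+\langle C,V\rangle\\
&=-\gamma\operatorname{tr}V-\langle H,\mathcal L^{-1}H\rangle\le0 .
\end{aligned}
$$

On an invariant subset of $\{\dot\Psi=0\}$ we have $V=0$ and $C=-\gamma I$. Then $\dot H=0$ forces $P=pI$.

In both cases the domain of $\Psi$ is open in $\mathcal Z$, its sublevel sets are compact, and the set just identified is its set of minimizers. By (R2), this set is asymptotically stable and attracts the whole domain, which contains $z^0$. Lemma 3 gives the stated limits. In the second case $\rho_{\max}(C)=-\gamma$ on the limit set, so Lemma 3 also gives the rate of collapse. ∎
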